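# Echo State Property and the Predictability of an Input: Exact Weight Thresholds for Tanh Networks with Scalar Input

Claude

*Autonomous unpublished manuscript*

**Abstract**

A recurrent network driven by an ergodic source has the echo state property with probability zero or one. We ask how large the recurrent weight matrix $W$ can be before the first alternative becomes possible. We consider tanh networks of arbitrary size and with arbitrary biases, driven by an integrable scalar ergodic source through input weights of modulus at least one. For the spectral radius of the entrywise absolute value $|W|$, the threshold is exactly $e^{\gamma_1}$, where $\gamma_1$ is an optimal logarithmic loss for predicting the input from its past. For the spectral norm, the threshold is exactly $e^{\gamma_2}$, with a second such loss, if the input is unbounded conditionally on its future. It is exactly $1$ for every bounded source. These two cases cover all integrable i.i.d. inputs. If the source has a finite differential entropy rate $h$, then $e^{\gamma_1}\ge e^h/2$ and $e^{\gamma_2}\ge(3e^h/4)^{1/2}$, with asymptotic equality at large amplitude. The sufficient conditions extend to vector inputs. They replace the amplitude criterion of Manjunath and Jaeger, which we show to be false as stated. We also show that, among stationary scalar sources, only the ergodic ones obey the 0–1 law for every network.

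**Keywords.** Echo state property, Reservoir computing, Recurrent neural networks, Nonautonomous dynamical systems, Entropy rate, Log-optimal prediction.

## 1 Introduction

A recurrent neural network has the *echo state property* (ESP) when its state is determined by the history of its input. Reservoir computing depends on this property, since a readout can be trained only if the same input evokes the same response. An input can stabilize a network, and practitioners rely on this when they choose recurrent weights too large for a contraction argument. In this article we determine how much stabilization can be guaranteed.

For tanh networks the ESP holds for all inputs if $\|W\|<1$ (Jaeger, 2001). More generally it holds if $\|DWD^{-1}\|<1$ for a positive diagonal matrix $D$, which includes the case of spectral radius $\rho(|W|)<1$ (Buehner & Young, 2006; Yildiz et al., 2012). Manjunath and Jaeger (2013) defined the ESP for a single input sequence and proved that an ergodic source gives it probability 0 or 1. They also proposed a sufficient condition in terms of $\|W\|$ and the input amplitude, and left tighter bounds to future work.

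Since then, Ceni et al. (2020) have shown that a fixed network acquires the ESP under suitable large inputs. Mean-field calculations describe local stability of large random networks through the mean squared slope of the activation (Molgedey et al., 1992; Wainrib & Galtier, 2016). Closest to our sufficient conditions is a result of Ortega and Rossmannek (2024). For an input matrix of full rank, they show that a lower bound on the conditional variance of the input norm permits $\|DWD^{-1}\|<1+\epsilon$ for some $\epsilon>0$. Their conclusion concerns causal stochastic solutions, whereas the ESP also excludes solutions that anticipate the input.

Our main *result*, Theorem 5.1, gives exact thresholds. Take an integrable scalar ergodic source, and consider all tanh networks with biases whose input weights have modulus at least one. Below the threshold every such network has the ESP almost surely. Arbitrarily little above it, some network almost surely does not.

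| Size of $W$ | Source | Threshold | Large amplitude, finite entropy rate $h$ |
|---|---|---|---|
| $\rho(\lvert W\rvert)$ | any | $e^{\gamma_1}$ | $\sim e^h/2$ |
| $\lVert W\rVert$ | unbounded given its future | $e^{\gamma_2}$ | $\sim(3e^h/4)^{1/2}$ |
| $\lVert W\rVert$ | bounded | $1$ | $1$ |

The numbers $\gamma_1,\gamma_2$ vanish exactly when the input is a function of its past. Thus the guaranteed stabilization comes from unpredictability, and amplitude alone provides none.

Several of our *methods* have antecedents. The numbers $\gamma_q$ come from a log-optimal betting problem in the sense of Kelly (1956) and Algoet and Cover (1988). A perturbation is distributed over the neurons before the next input arrives, and it survives only in those which that input leaves unsaturated, so the network is placing a bet. Enclosing a set of states coordinate by coordinate is the idea behind bounding chains (Huber, 2004). Combining local stability with an occasional global contraction is standard in synchronization by noise (Flandoli et al., 2017; Newman, 2018). For bounded inputs we use the Walsh transform to turn a sign pattern into a location, as in the algorithm of Bernstein and Vazirani (1997).

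Section 2 fixes the setting and examines the earlier criterion. Section 3 proves the sufficient conditions, and Section 4 constructs networks without the ESP. Section 5 deduces the thresholds and relates them to entropy. Four auxiliary lemmas are proved in Appendix A.

## 2 The echo state property w.r.t. a source

A *network* is a map
$$g(u,x)=\tanh(W^{in}u+Wx+b),\qquad u\in\mathbb R^K,\quad x\in X:=[-1,1]^N,\tag{1}$$
with tanh applied componentwise. The rows $w_1,\dots,w_N$ of $W^{in}$ are the *input weights*. The symbol $\|\cdot\|$ denotes the Euclidean norm and its induced matrix norm.

**Definition 2.1.** (Manjunath & Jaeger, 2013) An *entire solution* for an input $\{u_n\}_{n\in\mathbb Z}$ is a sequence in $X$ with $x_{n+1}=g(u_n,x_n)$ for all $n\in\mathbb Z$. The network has the *ESP w.r.t.* $\{u_n\}$ if there is exactly one entire solution.

Let $\phi(n,m,x)$ be the state at time $n$ reached from $x$ at time $m$, and put
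$$X_n=\bigcap_{m<n}\phi(n,m,X).$$
This is a decreasing intersection of compact sets. It satisfies $g(u_n,X_n)=X_{n+1}$ and consists of the values at time $n$ of the entire solutions (Manjunath & Jaeger, 2013, Proposition 2.2 and Lemma 2.1; we use the numbering of their preprint). Hence the ESP holds if and only if every $X_n$ is a point.

A *source* is a stationary process $\{\xi_n\}$ in $\mathbb R^K$, realized on its sequence space with the shift $\sigma$, so that $\xi_n\circ\sigma=\xi_{n+1}$. We write $\mathcal F_n$ for the sigma-field generated by $\xi_m$, $m<n$. Unless stated otherwise, **sources are ergodic and satisfy $E\|\xi_0\|<\infty$.**

The diameter of $X_n$, and the extrema of a continuous function over $X_n$, are monotone limits of continuous functions of past inputs. They are therefore $\mathcal F_n$-measurable. We use the 0–1 law in the following form.

**Proposition 2.1.** (cf. Manjunath & Jaeger, 2013, Theorem 3.1) *Either the ESP holds almost surely, or almost surely $\operatorname{diam}X_n>0$ for all $n$.*

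**Proof.** The events $\{\operatorname{diam}X_n=0\}$ increase with $n$ and have the same probability. So each agrees almost surely with their intersection, which is shift invariant. ■

The following quantities will decide between the alternatives.

**Definition 2.2.** Let $S\subset\mathbb R^K\times\mathbb R$ be closed and nonempty. A *forecast* on $S$ is an $\mathcal F_0$-measurable random probability measure $p$ on $S$. For $q=1,2$ the *prediction loss* is
$$\gamma_q(S)=\inf_p\;E\Big[-\frac1q\ln\int\operatorname{sech}^{2q}(w\cdot\xi_0+s)\,p(dw,ds)\Big].\tag{2}$$
A network is *of type $S$* if $(w_i,(Wx+b)_i)\in S$ for all $i$ and all $x\in X$. For $K=1$ we write $\gamma_q=\gamma_q(\{1\}\times\mathbb R)$.

Since $-2|y|\le\ln\operatorname{sech}^2y\le0$, the loss is finite and nonnegative. For scalars $|w|\ge1$ we have $\operatorname{sech}^2(wu+s)\le\operatorname{sech}^2(u+s/w)$, and so
$$\gamma_q(\{|w|\ge1\}\times\mathbb R)=\gamma_q.\tag{3}$$

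### 2.1 A remark on the amplitude criterion

Put $C=\min_i|w_i\cdot\xi_0|$. Theorem 4.2 of Manjunath and Jaeger (2013) asserts the ESP for $b=0$ whenever
$$E\big[(C-1-\ln2)\,1_{\{C\ge2\}}\big]>\tfrac12\ln\|W\|.$$
This is false as stated. Take $x_{n+1}=\tanh(\xi_n+20x_n)$ and any source with values in $[4,5]$. The left side exceeds $2.3$ and the right side is below $1.5$. Yet $[\frac12,1]$ and $[-1,-\frac12]$ are both mapped into themselves, so each contains an entire solution. The example also applies to their pathwise Theorem 4.1(ii). Their 0–1 law is unaffected.

The proof there treats $Wx$ as an element of $[-1,1]^N$. With the true range of $Wx+b$, the same contraction argument gives the condition
$$\ln\|W\|<E\Big[-\ln\sup_{(w,s)\in S}\operatorname{sech}^2(w\cdot\xi_0+s)\Big]$$
for a network of type $S$. The right side never exceeds $\gamma_2(S)$, and it is zero for $S=\{1\}\times\mathbb R$. The gain in (2) comes from choosing $p$ before $\xi_0$ is known.

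## 3 Sufficient conditions for the ESP

In this section the input dimension is arbitrary. We say that the source *saturates* the network if, for every $L$,
$$P\big(\min_i|w_i\cdot\xi_0|>L\;\big|\;\xi_1,\xi_2,\dots\big)>0\quad\text{almost surely.}\tag{4}$$

**Theorem 3.1.** *A network of type $S$ has the ESP almost surely if*

*(i) $\rho(|W|)<e^{\gamma_1(S)}$, or*

*(ii) $\|W\|<e^{\gamma_2(S)}$ and the source saturates the network.*

**Proof of (i).** Fix $r$ with $\rho(|W|)<r<e^{\gamma_1(S)}$. The positive vector $v^{\mathsf T}=(1,\dots,1)\sum_{k\ge0}(|W|/r)^k$ satisfies $v^{\mathsf T}|W|\le rv^{\mathsf T}$.

Let $\ell_n^i$ be the diameter of the $i$-th coordinate projection of $X_n$. Let $\alpha_n^i$ and $\beta_n^i$ be the minimum and maximum of $(Wx+b)_i$ over $X_n$. Since $X_{n+1}=g(\xi_n,X_n)$ and tanh is increasing,
$$\beta_n^i-\alpha_n^i\le(|W|\ell_n)_i,\qquad \ell_{n+1}^i=\int_{\alpha_n^i}^{\beta_n^i}\operatorname{sech}^2(w_i\cdot\xi_n+s)\,ds.$$

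Suppose the conclusion fails. By Proposition 2.1, the stationary sequence $R_n=v\cdot\ell_n$ is almost surely positive. The measure
$$\sum_iv_i\,\delta_{w_i}\otimes\mathrm{Leb}|_{[\alpha_n^i,\beta_n^i]}$$
is $\mathcal F_n$-measurable, is carried by $S$, and has mass in $(0,rR_n]$. Normalize it to a probability measure $p_n$. Then
$$R_{n+1}\le r\,k_nR_n,\qquad k_n=\int\operatorname{sech}^2(w\cdot\xi_n+s)\,p_n(dw,ds).$$
Here $k_n=k_0\circ\sigma^n$ and $E\ln(rk_0)\le\ln r-\gamma_1(S)<0$. Birkhoff's theorem gives $R_n\to0$ almost surely, which is impossible for a positive stationary sequence.

**Proof of (ii).** We may assume $W\ne0$. Choose an integer $T$ with
$$c:=T\big(\gamma_2(S)-\ln\|W\|\big)-\tfrac12\ln N>0.$$

*Step 1: contraction on average.* Put $x_t=\phi(t,0,x)$, and let $J_t=J_t(x)$ be the Jacobian of $\phi(t,0,\cdot)$ at $x$. Then
$$J_{t+1}=\operatorname{diag}\big(\operatorname{sech}^2(w_i\cdot\xi_t+(Wx_t+b)_i)\big)\,WJ_t.$$
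Let $p_t$ give the point $(w_i,(Wx_t+b)_i)$ a probability proportional to the squared length of the $i$-th row of $WJ_t$. Use equal probabilities if $WJ_t=0$. With $k_t=\int\operatorname{sech}^4(w\cdot\xi_t+s)\,dp_t$, the Frobenius norms satisfy
$$\|J_{t+1}\|_F^2=k_t\|WJ_t\|_F^2\le k_t\|W\|^2\|J_t\|_F^2.$$
Hence
$$\|J_T(x)\|\le Z(x):=\sqrt N\,\|W\|^T\prod_{t=0}^{T-1}k_t^{1/2}.$$
If $x$ is an $\mathcal F_0$-measurable random state, then $p_t$ is $\mathcal F_t$-measurable. By (2) and stationarity, $E\ln Z(x)\le-c$.

For a constant $C$ depending only on the network, we also have $Z(x)\ge Z_*:=\exp(-C\sum_{t<T}(1+\|\xi_t\|))$. By dominated convergence there is $\delta>0$ with $E\ln(1+\delta/Z_*)\le c/2$. Thus $f(x):=\ln(\delta+\|J_T(x)\|)$ satisfies
$$Ef(x)\le-c/2\quad\text{for every }\mathcal F_0\text{-measurable }x.\tag{5}$$

*Step 2: stability of the corners.* Uniformly in the input, $J_T$ is bounded and has a Lipschitz constant $B>0$ in $x$. So $f$ is uniformly bounded and Lipschitz too. Define $H(x)=E[f(x)\mid\mathcal F_0]$ by a regular conditional law. It is continuous on the compact set $X$, so it has an $\mathcal F_0$-measurable maximizer. By (5), $Y=\max_xH(x)$ has negative expectation.

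Fix a corner $e\in\{-1,1\}^N$. Let $f_k$ be $f$ evaluated at the state $\phi(kT,0,e)$ with the inputs $\xi_{kT},\dots,\xi_{kT+T-1}$. Then $f_k$ is $\mathcal F_{(k+1)T}$-measurable and $E[f_k\mid\mathcal F_{kT}]\le Y\circ\sigma^{kT}$. The strong law for bounded martingale differences and Birkhoff's theorem for $\sigma^T$ give
$$\limsup_n\frac1n\sum_{k<n}f_k\le\lim_n\frac1n\sum_{k<n}Y\circ\sigma^{kT}\quad\text{almost surely.}$$
The right side has negative expectation and does not depend on $e$. So with positive probability $\sum_{k<n}f_k\to-\infty$ for all corners at once.

The $k$-th block of $T$ steps multiplies the distance to the trajectory of $e$ by at most $\exp f_k$, provided that distance is at most $\delta/B$. By induction this applies to every block if the initial distance is at most $(\delta/B)\big/\sup_{n\ge0}\exp\sum_{k<n}f_k$. Consequently, for some deterministic $\eta>0$, the event
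$$G=\big\{\operatorname{diam}\phi(nT,0,B_\eta(e)\cap X)\to0\text{ for every corner }e\big\}$$
has positive probability. Here $B_\eta(e)$ is the ball of radius $\eta$ about $e$. The event $G$ depends only on $\xi_0,\xi_1,\dots$.

*Step 3: one large input.* Choose $L$ so that $\min_i|w_i\cdot u|>L$ implies $g(u,X)\subset B_\eta(e)$ for some corner $e$. By (4), the event $G\cap\{\min_i|w_i\cdot\xi_{-1}|>L\}$ has probability $\pi_0>0$. On this event $\operatorname{diam}X_{nT}\to0$. Stationarity and Fatou's lemma give $P(\operatorname{diam}X_0<\epsilon)\ge\pi_0$ for every $\epsilon>0$. Hence $P(\operatorname{diam}X_0=0)>0$, and Proposition 2.1 finishes the proof. ■

For an example, let the source be Gaussian with a nonsingular one-step prediction covariance $\Sigma$, and suppose $\tau^2=\min_iw_i^{\mathsf T}\Sigma w_i>0$. Put
$$c_q=\int_{\mathbb R}\operatorname{sech}^{2q}y\,dy,\qquad c_1=2,\quad c_2=\tfrac43.$$
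For $S=\{w_1,\dots,w_N\}\times\mathbb R$, the integral in (2) has conditional expectation at most $c_q/(\tau\sqrt{2\pi})$. Condition (4) holds because the backward prediction covariance has the same determinant as $\Sigma$. By Jensen's inequality, either of
$$\rho(|W|)<\tau\sqrt{\pi/2},\qquad\|W\|^2<\tfrac34\tau\sqrt{2\pi}$$
implies the ESP almost surely, whatever the number of neurons.

## 4 Networks without the ESP

From now on $K=1$. A *unit network* has all input weights equal to $1$. A network is *feedforward* if its connection graph has no cycles. It then has a unique entire solution, and each state of that solution depends on finitely many past inputs.

A *ring* is a unit network with $d$ cyclically ordered layers, together with a feedforward part that receives nothing from the layers. Each layer receives connections only from the preceding layer and from the feedforward part. Let $\Pi$ be the product of the norms of the $d$ weight blocks between successive layers.

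The following lemmas are proved in Appendix A.

**Lemma 4.1.** *Given a ring with $0<\Pi^{1/d}<r$, there is a unit network with $\|W\|<r$ that has the same number of entire solutions for every input.*

Let $\mathcal V$ be the space of affine functions of the time-0 states of feedforward unit networks, taken along their entire solutions. Its elements are bounded and $\mathcal F_0$-measurable. For $s\in\mathcal V$, a feedforward part can add $s\circ\sigma^n$ to the preactivation of any neuron at the step which reads $\xi_n$.

**Lemma 4.2.** *(i) For every stationary scalar source, $\mathcal V$ is dense in $L^1(\mathcal F_0)$.*

*(ii) If $\gamma>\gamma_q$, there are $s_1,\dots,s_M\in\mathcal V$ with*
$$E\ln\frac1M\sum_{j=1}^M\operatorname{sech}^{2q}(\xi_0+s_j)>-q\gamma.$$

**Lemma 4.3.** *Let $A,B>0$, and let $F_1,F_2,\dots$ be $C^2$ self-maps of $[-A,A]$ with $F_j(0)=0$ and $|F_j''|\le B$. If $\frac1n\sum_{j\le n}\ln|F_j'(0)|$ has a finite positive limit, then*
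$$\inf_n\operatorname{diam}\,F_1\circ\dots\circ F_n([-A,A])>0.$$

**Lemma 4.4.** *Fix $L,\eta>0$. There are constants $\Lambda,C$ with the following property. Let $R\ge1$, and let $f:\mathbb R\to\mathbb R$ be 1-Lipschitz and constant on each side of $[-R,R]$. Then there are $n\le CR$ and reals $a_k,t_k$, with $|a_k|\le\eta$ for $k\ge1$, such that*
$$\Big|a_0+\sum_{k=1}^na_k\tanh\big(u+\Lambda(z-t_k)\big)-f(z)\Big|\le\eta\qquad(z\in\mathbb R,\ |u|\le L).$$

Our building block is a *pair*: two neurons with preactivations $u+s+z$ and $u+s-z$. We call $s$ the *offset* and $z$ the *drive*. The *output* is half the difference of the two new states. It equals $\psi(u+s,z)$, where
$$\psi(y,z)=\frac{\tanh(y+z)-\tanh(y-z)}2=\frac{\operatorname{sech}^2y\,\tanh z}{1-\tanh^2y\,\tanh^2z}.\tag{6}$$
This function is odd in $z$, has $\partial_z\psi(y,0)=\operatorname{sech}^2y$, and satisfies
$$\operatorname{sech}^2y\,\tanh z\le\psi(y,z)\le z\qquad(z\ge0).\tag{7}$$
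Suppose the drives of a layer of pairs are obtained by applying a matrix $A$ to the outputs of another. The weight block is then $A\otimes\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$, which has norm $\|A\|$.

**Theorem 4.1.** *(i) For every $r>e^{\gamma_1}$, some unit network with $\rho(|W|)=r$ almost surely lacks the ESP.*

*(ii) For every $r>e^{\gamma_2}$, some unit network with $\|W\|<r$ almost surely lacks the ESP.*

**Proof.** In both cases we build a ring of pairs whose last layer acts on the first through a single linear functional $z$. Keep the feedforward part on its entire solution. Then $z$ at time $d$ is a function $F$ of $z$ at time $0$. The random map $F$ fixes $0$, preserves the range $[-A,A]$ of the functional, and has a deterministic bound on its second derivative.

It suffices to arrange $E\ln|F'(0)|>0$. By Birkhoff's theorem, the return maps over the periods starting at times $-d,-2d,\dots$ then satisfy the hypothesis of Lemma 4.3 with positive probability. On that event $\operatorname{diam}X_0>0$, and Proposition 2.1 applies.

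*Proof of (i).* Take $s_1,\dots,s_M$ from Lemma 4.2 with $q=1$ and $\gamma=\ln r$. Use one layer of $M$ pairs with these offsets. Their common drive $z$ is $r$ times their mean output. Then
$$F'(0)=\frac rM\sum_j\operatorname{sech}^2(\xi_0+s_j),$$
so $E\ln F'(0)>0$. The matrix $|W|$ is block triangular. One diagonal block is nilpotent, and the other is the $2M\times2M$ matrix with all entries $r/(2M)$. Hence $\rho(|W|)=r$.

*Proof of (ii).* Fix $\gamma$ with $\gamma_2<\gamma<\ln r$, and take $s_1,\dots,s_M$ from Lemma 4.2 with $q=2$. The ring has $d=T+1$ layers, of which the first $T$ form a tree.

Layer $t\le T$ has a pair for each word $(j_1,\dots,j_t)\in\{1,\dots,M\}^t$. Its offset is $s_{j_t}$, and its drive is $M^{-1/2}$ times the output of the pair $(j_1,\dots,j_{t-1})$. In layer 1 the drive is $M^{-1/2}z$. All these linear maps are isometries.

Put $n=M^T$. Let $y\in\mathbb R^n$ be the derivative of the outputs of layer $T$ at time $T$ with respect to the initial $z$, at $z=0$. Its entries are
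$$\prod_{t=1}^TM^{-1/2}\operatorname{sech}^2(\xi_{t-1}+s_{j_t}\circ\sigma^{t-1}).$$
Thus $y$ is $\mathcal F_T$-measurable, $\|y\|\le1$, and $E\ln\|y\|>-T\gamma$.

The last layer recovers a fixed fraction of $\|y\|$. For each $\beta\in\{-1,1\}^n$ it has a pair with an offset $t_\beta\in\mathcal V$. The drive of this pair is $2^{-n/2}$ times the scalar product of $\beta$ with the outputs of layer $T$. This map is again an isometry. One extra pair has offset $0$ and is driven by the first output of layer $T$. Close the ring by
$$z=G\Big(2^{-n/2}\sum_\beta\mathrm{output}_\beta+\theta\,\mathrm{output}_{\rm extra}\Big),\qquad G>0,\quad0\le\theta\le1.$$
Then $\Pi\le2G$ and $F'(0)=G(U+\theta V)$, where
$$U=2^{-n}\sum_\beta(\beta\cdot y)\operatorname{sech}^2(\xi_T+t_\beta\circ\sigma^T),\qquad V=y_1\operatorname{sech}^2\xi_T.$$

By Lemma 4.2(i), we can let $t_\beta\circ\sigma^T$ approximate $R\,1_{\{\beta\cdot y\le0\}}$ in $L^1$, with $R$ large. In this way $U$ approximates in probability
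$$U_*=\operatorname{sech}^2\xi_T\cdot2^{-n}\sum_\beta(\beta\cdot y)^+\ge\frac{\|y\|}{2\sqrt3}\operatorname{sech}^2\xi_T.$$
The inequality follows from symmetry and Hölder's inequality, since for uniform $\beta$ the variable $\beta\cdot y$ has second moment $\|y\|^2$ and fourth moment at most $3\|y\|^4$.

We have $\ln V\le\ln\max(|U|,V)\le0$, and $\ln V$ is integrable. By dominated convergence we can therefore fix the $t_\beta$ so that
$$E\ln\max(|U|,V)\ge E\ln U_*-1.$$

The parameter $\theta$ protects against cancellation in $U$. For real $a$ and $b>0$,
$$\int_0^1\ln|a+\theta b|\,d\theta\ge\ln\max(|a|,b)-1-2\ln2.$$
Indeed, if $|a|\ge2b$ the integrand is at least $\ln(|a|/2)$. Otherwise the integral is at least $\ln b+\int_{-1/2}^{1/2}\ln|t|\,dt=\ln b-1-\ln2$. By Fubini's theorem, some deterministic $\theta$ satisfies
$$E\ln|U+\theta V|\ge E\ln U_*-4\ge-T\gamma-C,$$
where $C=4+\ln(2\sqrt3)+2E|\xi_0|$ does not depend on $T$.

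Take $G=e^{T\gamma+C+1}$. Then $E\ln|F'(0)|\ge1$, while $(2G)^{1/(T+1)}\to e^\gamma<r$. Apply Lemma 4.1 with $T$ large. ■

The saturation hypothesis in Theorem 3.1(ii) cannot be dropped. An entire solution need not be a function of the past. The next network has solutions that encode the future input and use it to send a signal through exactly those neurons which will be unsaturated.

**Theorem 4.2.** *For every $L>0$ and $r>1$ there is a unit network with $\|W\|<r$ that lacks the ESP w.r.t. every input sequence in $[-L,L]$.*

**Proof.** Put $\eta=1/100$ and let $T$ be large. Choose a grid of $2^\nu$ points, $\nu=O(\ln T)$, that comes within $(\eta/T)^{1/2}$ of every point of $[-L,L]$. Let $m=\nu T$, so that a word $c\in\{0,1\}^m$ names $T$ grid points $y_1(c),\dots,y_T(c)$. Put
$$\lambda=2\pi\lceil m/\eta\rceil,\qquad Q=[0,\tfrac32]^m.$$

For functions of $\beta\in\{0,1\}^m$, write
$$\chi_c(\beta)=(-1)^{\beta\cdot c},\qquad\hat e(c)=2^{-m}\sum_\beta\chi_c(\beta)e(\beta),\qquad\|e\|_*^2=2^{-m}\sum_\beta e(\beta)^2.$$
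Then $e=\sum_c\hat e(c)\chi_c$ and $\|e\|_*^2=\sum_c\hat e(c)^2$.

*The ring.* There are $d=T+2$ layers and no feedforward part. The last layer acts on the first only through a *register* $z\in\mathbb R^m$, which is an affine function of its state. All additive constants are absorbed into biases.

1. *Encoding layer.* For each $j\le m$ and each $\beta$, a group of neurons from Lemma 4.4 computes a number $e_j(\beta)$. For $z\in Q$ this number is within $\eta$ of $\cos(\pi\beta\cdot z+\lambda z_j)$. The argument of the cosine is $O(m)$ on $Q$, so each group has $O(m)$ neurons.

2. *Transport layers $t=1,\dots,T$.* For each $j$ and each word $c'$ there is a pair with offset $-y_t(c')$. For $t=1$ its drive is $\kappa\hat e_j(c')$. For $t>1$ its drive is the output of the preceding pair with the same indices. Here $\kappa>0$ is so small that $(\tanh(2\kappa)/(2\kappa))^T\ge1-\eta$. Denote the final outputs by $o_j(c')$.

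3. *Decoding layer.* Put $\tilde e_j=\kappa^{-1}\sum_{c'}o_j(c')\chi_{c'}$. For each $j$ and $\beta$, a group of $O(1)$ neurons from Lemma 4.4 computes a number $D_j(\beta)$ within $\eta$ of $\min(|\tilde e_j(\beta)|,1)$. The new register is
$$z_j'=3\cdot2^{-m}\sum_\beta D_j(\beta)-1.$$

*One period covers $Q$.* Fix any $d$ consecutive inputs in $[-L,L]$. Choose $c$ so that $y_t(c)$ is within $(\eta/T)^{1/2}$ of the input read by transport layer $t$, for every $t$. Start from the register
$$z=c+\theta/\lambda\in Q,\qquad\theta\in[0,\pi/2]^m.$$
Since $\lambda\in2\pi\mathbb Z$,
$$\cos(\pi\beta\cdot z+\lambda z_j)=\chi_c(\beta)\cos(\theta_j+\pi\beta\cdot\theta/\lambda).$$
Also $|\pi\beta\cdot\theta/\lambda|\le\eta$. Hence
$$\|e_j-\cos\theta_j\,\chi_c\|_*\le2\eta.\tag{8}$$

We have $|\hat e_j(c')|\le2$. By (7), $o_j(c')=\kappa\,\mu_j(c')\hat e_j(c')$ for numbers $\mu_j(c')\in[0,1]$. On the branch $c$, the inequality $\operatorname{sech}^2y\ge1-y^2$ gives
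$$\mu_j(c)\ge(1-\eta/T)^T(1-\eta)\ge1-2\eta.$$
Multiplying Walsh coefficients by numbers in $[0,1]$ does not increase $\|\cdot\|_*$. So (8) yields
$$\|\tilde e_j-\cos\theta_j\,\chi_c\|_*\le4\eta.$$
The function $\min(|\cdot|,1)$ is 1-Lipschitz and removes the sign $\chi_c(\beta)$. By the Cauchy–Schwarz inequality,
$$|z_j'-(3\cos\theta_j-1)|\le15\eta.$$
Thus $z_j'>\frac32$ on the face $\theta_j=0$, and $z_j'<0$ on the face $\theta_j=\pi/2$.

The Poincaré–Miranda theorem (Kulpa, 1997) states that a continuous map from a box in $\mathbb R^m$ to $\mathbb R^m$ has a zero if, for each $j$, its $j$-th component has opposite signs on the two faces orthogonal to the $j$-th axis. Applied to $z'-z^*$ for any $z^*\in Q$, it shows that the image of $Q$ after one period contains $Q$.

The register values of states in $X$ also include $Q$. Indeed, different components use disjoint neurons, and each component takes all values in $[3\eta-1,2-3\eta]$. By induction, the register values on $\phi(0,-kd,X)$ include $Q$ for every $k$. Therefore $\operatorname{diam}X_0>0$ for every input in $[-L,L]$.

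*The norms.* Implied constants depend only on $L$. In Euclidean norms, $e\mapsto\hat e$ has norm $2^{-m/2}$ and its inverse has norm $2^{m/2}$.

- The map from the decoding layer to the register has norm $O(2^{-m/2})$. The map from the register to the encoding layer has $O(m^22^m)$ rows, each of length $O(m)$. Their composition therefore has norm $O(m^2)$.
- The block from the encoding layer to the first transport layer has norm $O(\kappa\,2^{-m/2}m^{1/2})$.
- The $T-1$ blocks between transport layers have norm $1$.
- The block into the decoding layer has norm $O(\kappa^{-1}2^{m/2})$.

Hence $\Pi=O(m^{5/2})$. Since $m=O(T\ln T)$, we have $\Pi^{1/(T+2)}<r$ for large $T$. Lemma 4.1 completes the proof. ■

## 5 Exact thresholds in the 0–1 law

**Definition 5.1.** Fix a scalar source. Consider all networks (1), of any size and with any biases, that satisfy $|w_i|\ge1$ for all $i$ and almost surely lack the ESP. The *critical radius* $r_1$ is the infimum of $\rho(|W|)$ over these networks. The *critical norm* $r_2$ is the infimum of $\|W\|$.

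A different lower bound $|w_i|\ge a>0$ amounts to replacing $\xi$ by $a\xi$.

**Theorem 5.1.** *Let $\{\xi_n\}$ be a stationary ergodic scalar source with $E|\xi_0|<\infty$.*

*(i) The critical radius is $r_1=e^{\gamma_1}$.*

*(ii) If the conditional law of $\xi_0$ given $\xi_1,\xi_2,\dots$ almost surely has unbounded support, then $r_2=e^{\gamma_2}$.*

*(iii) If $\xi_0$ is bounded, then $r_2=1$.*

*The values are unchanged if only unit networks are admitted.*

**Proof.** The hypothesis of (ii) implies (4) whenever all input weights are nonzero. So the lower bounds in (i) and (ii) follow from Theorem 3.1 and (3). The lower bound in (iii) holds because $\|W\|<1$ makes $g$ a uniform contraction. The upper bounds are Theorems 4.1 and 4.2. ■

Every integrable i.i.d. source falls under (ii) or (iii). Case (ii) also contains the Gaussian sources with positive prediction error. We next express the losses in familiar terms.

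**Proposition 5.1.** *(i) $\gamma_q=0$ if and only if $\xi_0$ is almost surely a function of its past.*

*(ii) Suppose $\xi_0$ has a conditional density $f$ given $\mathcal F_0$, and the entropy rate $h=-E\ln f(\xi_0)$ is finite. Let $\gamma_q^{(a)}$ be the loss of the source $a\xi$, $a>0$. Then*
$$q\gamma_q^{(a)}\ge h+\ln a-\ln c_q,$$
*and the difference between the two sides tends to $0$ as $a\to\infty$.*

**Proof.** (i) If $\xi_0$ is a function of its past, use $p=\delta_{-\xi_0}$. In general, Jensen's inequality gives
$$q\gamma_q\ge-E\ln\max_sE[\operatorname{sech}^{2q}(\xi_0+s)\mid\mathcal F_0].$$
The maximum is attained, because the conditional expectation is continuous in $s$ and vanishes at infinity. It equals $1$ only when the conditional law is a point mass.

(ii) For any forecast, $u\mapsto c_q^{-1}\int\operatorname{sech}^{2q}(u+s)\,p(ds)$ is an $\mathcal F_0$-measurable probability density. The source $a\xi$ has entropy rate $h+\ln a$, so the inequality follows from the nonnegativity of relative entropy.

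For the limit, fix $0<\eta<1$ and put
$$f_\eta(u)=(1-\eta)f(u)+\tfrac\eta2e^{-|u|},\qquad k_a(u)=\frac a{c_q}\operatorname{sech}^{2q}(au).$$
Let $p$ be the image of $f_\eta(t)\,dt$ under $t\mapsto-at$. Then
$$\int\operatorname{sech}^{2q}(a\xi_0+s)\,p(ds)=\frac{c_q}a(f_\eta*k_a)(\xi_0).$$
The convolution tends to $f_\eta$ at Lebesgue points. For $a\ge1$ it is at least $C\eta e^{-|u|}$, with $C>0$ independent of $a$. Since $E|\xi_0|<\infty$, Fatou's lemma gives
$$\liminf_{a\to\infty}E\ln(f_\eta*k_a)(\xi_0)\ge\ln(1-\eta)-h.$$
Now let $\eta\to0$. ■

For i.i.d. Gaussian input with standard deviation $\tau$, this gives
$$r_1\ge\tau\sqrt{\pi e/2}\approx2.07\,\tau,\qquad r_2\ge\big(\tfrac34\tau\sqrt{2\pi e}\big)^{1/2}\approx1.76\sqrt\tau.$$
In both inequalities the ratio of the two sides tends to $1$ as $\tau\to\infty$. Clipping this input at any finite level lowers the critical norm to $1$.

The same tools give a converse to the 0–1 law itself.

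**Proposition 5.2.** *If a stationary scalar source is not ergodic, then some network (1), with zero input weights allowed, has the ESP with probability strictly between $0$ and $1$.*

**Proof.** Take an invariant event $A$ with $0<P(A)<1$. Up to a null set it lies in $\mathcal F_0$. By Lemma 4.2(i), choose $f\in\mathcal V$ close to $1_A$ in $L^1$.

A neuron with input weight zero makes $y=\frac12\tanh(f\circ\sigma^{-1})$ available as an offset. Give this offset to a pair with input weights zero, whose drive is $r$ times its own output. The drive then obeys $z_{n+1}=r\,\psi(y\circ\sigma^n,z_n)$.

Let $\Gamma$ be the Birkhoff limit of $\ln\operatorname{sech}^2y$. It is $L^1$-close to a nonzero multiple of $1_A$, so it is not constant. Choose $r$ so that $\ln r+\Gamma$ takes both signs with positive probability.

Where the sign is positive, Lemma 4.3 excludes the ESP. For the other case, note that $\tanh^2y\le\frac13$ and that $t/(1-t^2/3)\le\operatorname{artanh}t$ on $[0,1)$. So (6) gives $|\psi(y,z)|\le|z|\operatorname{sech}^2y$. Where the sign is negative, every entire solution therefore has $z_n\equiv0$, and the ESP holds. ■

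## 6 Conclusion

For scalar ergodic inputs, the weight size up to which the 0–1 law must come out in favor of the ESP is governed by a prediction problem. This holds for $\rho(|W|)$ under every integrable source, and for $\|W\|$ when the source is also unbounded given its future. For bounded inputs, no statistic of the source can raise the norm threshold above one.

The thresholds concern the worst case over network sizes and biases. A particular network may keep the ESP far beyond them, and Theorem 3.1(ii) gives no bound on the washout time. Exactness for vector inputs remains open. For unbounded scalar sources outside Theorem 5.1(ii), we have shown only that $1\le r_2\le e^{\gamma_2}$.

## A Appendix: Proofs of the auxiliary lemmas

**Proof of Lemma 4.1.** Choose a positive diagonal matrix $D$, constant on each layer, so that every ring block of $DWD^{-1}$ has norm $\Pi^{1/d}$. These blocks occupy distinct block rows and columns, so together they also have norm $\Pi^{1/d}$.

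On the feedforward part, let the entries of $D$ increase rapidly against the direction of the connections. This makes all other entries of $DWD^{-1}$ arbitrarily small, so we can achieve $\|DWD^{-1}\|<r$. After a small perturbation and a common rescaling, the numbers $m_i=D_{ii}^2$ are integers.

Replace neuron $i$ by $m_i$ copies with the same bias and input weight. Give the weight $W_{ij}/m_j$ to the connection from each copy of $j$ to each copy of $i$. The new matrix is $ODWD^{-1}O^{\mathsf T}$, where the $i$-th column of $O$ is the normalized indicator of the copies of $i$. These columns are orthonormal, so the new matrix has norm less than $r$.

Copies of a neuron have equal preactivations. They therefore agree along every entire solution, and their common values obey the original equations. ■

**Proof of Lemma 4.2.** (i) We use a duality argument in the manner of Cybenko (1989). Let $\overline{\mathcal V}$ be the closure of $\mathcal V$ in $L^1$. It is a linear space containing the constants. Appending one neuron shows that
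$$f\in\overline{\mathcal V}\quad\Longrightarrow\quad\tanh(\xi_{-1}+f\circ\sigma^{-1})\in\overline{\mathcal V}.$$

Let $\mathcal G_m$ be generated by $\xi_{-m},\dots,\xi_{-1}$. Suppose $L^1(\mathcal G_m)\subset\overline{\mathcal V}$, which is true for $m=0$. Let $A$ be an event determined by $\xi_{-m-1},\dots,\xi_{-2}$. Take $f\circ\sigma^{-1}=s1_A+R1_{A^c}$, let $R\to\infty$, and subtract $1$. This gives $1_A(\tanh(\xi_{-1}+s)-1)\in\overline{\mathcal V}$.

Put $y=\tanh\xi_{-1}$. By the addition formula for tanh,
$$1_A\frac{1-y}{1+ty}\in\overline{\mathcal V}\qquad(|t|<1).$$
Suppose a bounded $\mathcal G_{m+1}$-measurable variable $Z$ annihilates all these functions. Expanding in $t$ gives $E[Z1_A(1-y)y^k]=0$ for all $k\ge0$. A signed measure on $[-1,1]$ is determined by its moments, so $Z(1-y)$ has integral zero on every set $A\cap\{y\in B\}$ with $B$ Borel. These sets generate $\mathcal G_{m+1}$ and are closed under intersection. Since $1-y>0$, it follows that $Z=0$.

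The Hahn–Banach theorem now gives $L^1(\mathcal G_{m+1})\subset\overline{\mathcal V}$. The union of these spaces is dense in $L^1(\mathcal F_0)$.

(ii) Take a forecast $p$ with loss below $\gamma$. Replace it by $(1-\eta)p|_{[-R,R]}$ and put the remaining mass at $0$. The new integral in (2) is at least
$$(1-\eta)\int_{[-R,R]}\operatorname{sech}^{2q}(\xi_0+s)\,p(ds)+\eta\operatorname{sech}^{2q}\xi_0.$$
This expression increases with $R$ and has an integrable logarithm. So the loss stays below $\gamma$ for small $\eta$ and large $R$.

Let $s_j$ be the $(j-\frac12)/M$ quantile of the new forecast. The measures $\frac1M\sum_j\delta_{s_j}$ converge weakly to that forecast. The logarithms in (2) are dominated by $2q(|\xi_0|+R)$, so the required strict inequality holds for large $M$. Finally, $\ln\operatorname{sech}^{2q}$ is $2q$-Lipschitz. By (i), the inequality therefore survives replacing each $s_j$ by a sufficiently close element of $\mathcal V$. ■

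**Proof of Lemma 4.3.** Put $\mu_j=|F_j'(0)|$. Choose $\eta\in(0,1)$ so small that $P_n=\prod_{j\le n}(1-\eta)\mu_j$ still grows exponentially. Convergence of the averages gives $\ln\mu_n=o(n)$, so $\mu_nP_n\to\infty$ as well.

By Taylor's formula, $|F_j(z)|\ge(1-\eta)\mu_j|z|$ when $|z|\le\eta\mu_j/B$. Suppose an interval contains $0$ and a point of modulus $a$. Its image under $F_j$ is then an interval containing $0$ and a point of modulus at least $(1-\eta)\mu_j\min(a,\eta\mu_j/B)$. Iterating,
$$\operatorname{diam}\,F_1\circ\dots\circ F_n([-A,A])\ge\min\Big(AP_n,\ \frac\eta B\min_{j\le n}\mu_jP_j\Big).$$
The right side is bounded away from zero. ■

**Proof of Lemma 4.4.** Put $\delta=\eta/4$, $\Lambda=(L+1)/\delta$, $n=\lceil2R/\delta\rceil$ and $t_k=-R+k\delta$. Set
$$a_k=\tfrac12\big(f(t_k)-f(t_{k-1})\big)\quad(1\le k\le n),\qquad a_0=f(t_0)+\sum_{k=1}^na_k.$$
Then $|a_k|\le\delta/2$ for $k\ge1$. With $\operatorname{sgn}0=1$, the staircase $a_0+\sum_ka_k\operatorname{sgn}(z-t_k)$ is within $\delta$ of $f$ everywhere.

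If $|z-t_k|\ge j\delta$ for an integer $j\ge0$, then
$$\big|\tanh(u+\Lambda(z-t_k))-\operatorname{sgn}(z-t_k)\big|\le2e^{-2j}\qquad(|u|\le L).$$
For each $j$, at most two indices $k$ have $|z-t_k|\in[j\delta,(j+1)\delta)$. Replacing the signs by tanh therefore adds an error of at most $2\delta\sum_{j\ge0}e^{-2j}<3\delta$. ■
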